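# One Parameter at a Time: Short Proofs for the Capacity and Learning Rates of Deep Nets with Tree Structures

Claude

*Autonomous unpublished manuscript*

Chui, Lin and Zhou estimated the covering numbers of deep neural networks with tree structures and deduced fast learning rates for empirical risk minimization. We give short, self-contained proofs of all three of their theorems, each in a sharper form. In a tree, a parameter reaches the output along a single path, so the covering estimate follows by rounding the parameters one at a time. The statistical results then need only one exponential moment bound.

**Keywords:** deep nets, tree structure, covering number, oracle inequality, empirical risk minimization

## 1. INTRODUCTION

The number of samples needed to learn with a deep neural network (deep net) depends on the capacity of its architecture. For tree architectures, Chui et al. [1] measured this capacity by covering numbers. Their main estimate has a logarithm of order depth times number of parameters, up to a logarithmic factor. Together with an oracle inequality, it gives a fast learning rate for empirical risk minimization (ERM).

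The proof in [1] develops covering rules for sums and products of function classes. It passes through three auxiliary classes in each layer, and then solves a recursion in which both the radius and the exponent change. The statistical part quotes Bernstein's inequality and a uniform ratio inequality.

A shorter route to covering estimates is well known: show that the net is a Lipschitz function of its parameters, and put the parameters on a grid [2–6]. The work then lies in the Lipschitz estimate, which follows a vector of errors through the layers. Our observation is that, for a tree, this work can be dropped too. If only one scalar parameter moves, then at most one node in each layer moves, and the output changes through a composition of univariate functions. Their Lipschitz constants multiply. There is no recursion to solve, no matrix norm to estimate, and no sum over a layer.

We also replace the two quoted concentration inequalities by a single elementary lemma, proved below, and recover the numerical constants of [1]. No result of [1] or of the other references is used in our proofs.

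## 2. TREE-STRUCTURED DEEP NETS

We describe the nets of [1, (1)–(4)] node by node. Let $\mathcal X=[-1,1]^d$, $L\ge1$, $N_0=d$ and $N_1,\dots,N_L\ge2$. Fix activation functions $\phi_0,\dots,\phi_L:\mathbb R\to\mathbb R$.

Layer $L$ has $N_L$ nodes. For $1\le k\le L$, each node of layer $k$ has $N_{k-1}$ children in layer $k-1$, and no child is shared. A node $v$ computes

$$
F_v(\mathbf x)=
\begin{cases}
a_v\,\phi_0\big(w_vx^{(j)}+b_v\big), & v \text{ in layer } 0 \text{ and the } j\text{-th child of its parent},\\[3pt]
a_v\,\phi_k\Big(\sum_{u\text{ child of }v}F_u(\mathbf x)+b_v\Big), & v\text{ in layer } k\ge1 .
\end{cases}\tag{1}
$$

The output of the net is the sum of the $F_v$ over layer $L$. The number of parameters is

$$
n=2\sum_{k=0}^L N_k\cdots N_L+N_0\cdots N_L\ \ge\ 10 .
$$

For $\alpha,\mathcal R>0$, put $B=\mathcal Rn^\alpha$. Write $H_\theta$ for the output with parameter vector $\theta$, and set

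$$
\mathcal H^{tree}=\{H_\theta:\theta\in[-B,B]^n\}.
$$

In [1], the objects $n$, $B$ and $\mathcal H^{tree}$ are called $\mathcal A_L$, $\mathcal A_{R,\alpha,L}$ and $\mathcal H^{tree}_{L,\alpha,\mathcal R}$.

## 3. CAPACITY OF TREE-STRUCTURED DEEP NETS

Let $\|\cdot\|_\infty$ be the uniform norm on $\mathcal X$, and let $\mathcal N(\varepsilon,\mathcal H)$ be the least size of an $\varepsilon$-net of $\mathcal H$ in this norm.

**Theorem 1.** *Suppose that, for some $c_1>0$,*

$$
|\phi_k(t)-\phi_k(t')|\le c_1|t-t'|,\qquad |\phi_k(t)|\le1\qquad(t,t'\in\mathbb R,\ 0\le k\le L).\tag{2}
$$

*Put $\Lambda=\max\{1,c_1B\}^{L+1}$. Then, for every $\varepsilon>0$,*

$$
\mathcal N(\varepsilon,\mathcal H^{tree})\le\Big(1+\frac{nB\Lambda}{\varepsilon}\Big)^{n}.\tag{3}
$$

*In particular, if $\alpha,\mathcal R\ge1$, $c_1\ge1/4$ and $0<\varepsilon\le1$, then*

$$
\mathcal N(\varepsilon,\mathcal H^{tree})\le\Big(\frac{2^{L+5/2}c_1^{L+3/2}B^{L+1}}{\varepsilon}\Big)^{2n}.\tag{4}
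$$

The proof is in section 5. Estimate (4) is Theorem 1 of [1], where $\alpha,\mathcal R\ge1$ is part of the definition of the class. Estimate (3) halves its power of $1/\varepsilon$.

No lower bound on $c_1$ is printed in [1], but (4) needs one. For $\phi_k(t)=\sin(c_1t)$ and $c_1\to0$, its right side tends to zero while its left side is at least one. The proof in [1] tacitly takes $c_1\ge1/2$, since its last step enlarges an exponent of $2c_1$. Our range contains that one, and includes the sharp constant $1/4$ of the logistic function. No activation function is excluded, because $c_1$ can always be increased in (2), and (3) holds for every $c_1>0$.

Parameter grids are used by Anthony and Bartlett [2, Chapter 14], Schmidt-Hieber [3], Berner et al. [4], Petersen and Zech [5], and Ou and Bölcskei [6]. These works treat general connectivity, so an error can spread across each subsequent layer. For example, the Lipschitz constant used in [6] for width $W$ and depth $L$ is $L(W+1)^LB^{L-1}$. Guo et al. [7] treat arbitrary fixed structures, with an exponent quadratic in $L$.

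The argument closest to ours is that of Long and Sedghi [8]. They replace one *layer* at a time and control the parts of the net before and after it by products of operator norms. We borrow the idea of successive replacement and apply it to single scalars. On a tree, this makes the whole estimate one-dimensional.

The extension of (4) to the rectified linear unit (ReLU) was left open in [1]. It follows from the same argument, as we show in the remark closing section 5. For ReLU nets, entropy bounds that are linear in the depth are already known [3, 4, 6], so what the remark adds is the exact form (4).

## 4. GENERALIZATION ERROR ESTIMATES

Let $D=\{z_i\}_{i=1}^m$, $z_i=(\mathbf x_i,y_i)$, be independent samples from a probability measure $\rho$ on $\mathcal X\times[-M,M]$. Put $f_\rho(\mathbf x)=E(y\mid\mathbf x)$, and let $\|\cdot\|_\rho$ be the $L^2$ norm for the law of $\mathbf x$. The risk and the empirical risk are

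$$
\mathcal E(f)=E(f(\mathbf x)-y)^2,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(\mathbf x_i)-y_i)^2 .
$$

Expanding the square gives $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. For a set $\mathcal H$ of continuous functions on $\mathcal X$, let $f_{D,\mathcal H}$ be any minimizer of $\mathcal E_D$ over $\mathcal H$. The estimator is $\pi_Mf_{D,\mathcal H}$, where $\pi_M$ truncates values to $[-M,M]$.

**Theorem 2.** *Let $h\in\mathcal H$, $K=3M+\|h\|_\infty$ and $\varepsilon>0$. Then*

$$
\begin{aligned}
&\mathrm{Prob}\big\{\|\pi_Mf_{D,\mathcal H}-f_\rho\|_\rho^2>\varepsilon+2\|h-f_\rho\|_\rho^2\big\}\\
&\qquad\le\mathcal N\Big(\frac{\varepsilon}{16M},\mathcal H\Big)\exp\Big\{-\frac{3m\varepsilon}{512M^2}\Big\}+\exp\Big\{-\frac{3m\varepsilon}{16K^2}\Big\}.
\end{aligned}\tag{5}
$$

This contains Theorem 2 of [1]. Under the hypothesis $\log\mathcal N(\eta,\mathcal H)\le n'\log(\mathcal U/\eta)$ made there, our first term is at most the first term there, namely

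$$
\exp\Big\{n'\log\frac{16\,\mathcal UM}{\varepsilon}-\frac{3m\varepsilon}{512M^2}\Big\}.
$$

The second term there is ours with its exponent multiplied by $\varepsilon/(6\|h-f_\rho\|_\rho^2+\varepsilon)\le1$, so it is at least as large as ours.

**Theorem 3.** *Let $\alpha,\mathcal R,\beta,\tilde c,C',C''>0$, $m\ge2$ and $0<\delta<1$. Assume (2) and*

$$
\min_{h\in\mathcal H^{tree}}\|h-f_\rho\|_\infty\le\tilde c\,n^{-\beta},\qquad C'm^{\frac1{2\beta+1}}\le Ln\le C''m^{\frac1{2\beta+1}}.\tag{6}
$$

*Then, with probability at least $1-\delta$,*

$$
\begin{aligned}
\mathcal E(\pi_Mf_{D,\mathcal H^{tree}})-\mathcal E(f_\rho)
&\le C\Big[(L^{2\beta}+\log m)\,m^{-\frac{2\beta}{2\beta+1}}+\frac{\log(1/\delta)}m\Big]\\
&\le 4C\,L^{2\beta}m^{-\frac{2\beta}{2\beta+1}}\log m\,\log\frac3\delta ,
\end{aligned}\tag{7}
$$

*where $C$ depends only on $\alpha,\mathcal R,\beta,\tilde c,C',C'',c_1$ and $M$.*

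The second line of (7) is Theorem 3 of [1], in which $m\ge2$ is implicit because the bound vanishes at $m=1$. The first line shows that the costs of depth, of $\log m$ and of confidence add rather than multiply.

The principle behind Theorem 2 is classical. When a second moment is bounded by a multiple of the mean, an exponential bound with a fixed parameter absorbs it into the mean. Barron [9] used this for complexity regularization, and Mehta and Williamson [10] apply the Cramér–Chernoff method directly to ERM. Here the principle takes the place of the ratio inequality (see Cucker and Zhou [11]) on which [1] relies.

## 5. PROOFS OF THE THEOREMS

The tree structure enters through the following lemma.

**Lemma 1.** *Assume (2). If $\theta,\theta'\in[-B,B]^n$ differ in only one coordinate, and by an amount $t\ge0$, then $\|H_\theta-H_{\theta'}\|_\infty\le\Lambda t$.*

*Proof.* Fix $\mathbf x$, and let the coordinate belong to the node $v$. By (1) and (2), $F_v(\mathbf x)$ changes by at most $t$ if the coordinate is $a_v$, and by at most $c_1Bt$ if it is $b_v$ or $w_v$.

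The only other nodes affected are the ancestors of $v$, of which there are at most $L$. Each has just one affected child, so it changes by at most $c_1B$ times the change in that child. Finally, just one summand of the output is affected. ∎

**Proof of Theorem 1.** Cut $[-B,B]$ into $q=1+\lfloor nB\Lambda/\varepsilon\rfloor$ equal intervals. Given $\theta$, move its coordinates one after another to the nearest midpoint. Each move has length at most $B/q$, so by Lemma 1 the function changes in total by at most $n\Lambda B/q<\varepsilon$. There are $q^n$ vectors of midpoints, which proves (3).

Under the additional hypotheses we have $B\ge n\ge10$ and $c_1B\ge1$. Hence $\Lambda=(c_1B)^{L+1}\ge B^2/16\ge nB/16$. Since $2^{2L+5}c_1\ge32$,

$$
1+\frac{nB\Lambda}\varepsilon\le\frac{2nB\Lambda}\varepsilon\le\frac{32\Lambda^2}{\varepsilon}\le\frac{2^{2L+5}c_1\Lambda^2}{\varepsilon^2}=\Big(\frac{2^{L+5/2}c_1^{L+3/2}B^{L+1}}{\varepsilon}\Big)^2 .
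$$

This gives (4). ∎

For Theorem 2 we use a standard Chernoff bound, with its proof.

**Lemma 2.** *Let $\lambda,t>0$, and let $\xi=\xi(z)$ be a random variable with $\lambda|\xi|\le3/4$. Then, with probability at least $1-e^{-m\lambda t}$,*

$$
\frac1m\sum_{i=1}^m\xi(z_i)\le E\xi+\frac23\lambda E\xi^2+t .
$$

*Proof.* Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we have

$$
e^s\le1+s+\frac{s^2}2\sum_{j\ge0}4^{-j}=1+s+\frac23s^2\qquad(|s|\le3/4).
$$

Thus $Ee^{\lambda\xi}\le\exp\{\lambda E\xi+\frac23\lambda^2E\xi^2\}$. Now apply Markov's inequality to $\exp\{\lambda\sum_i\xi(z_i)\}$ and use independence. ∎

**Proof of Theorem 2.** For a bounded function $f$, put

$$
\xi_f=(f-y)^2-(f_\rho-y)^2=(f-f_\rho)(f+f_\rho-2y).
$$

Its mean is $\Delta(f)=\|f-f_\rho\|_\rho^2$, and its sample mean is $\Delta_D(f)=\mathcal E_D(f)-\mathcal E_D(f_\rho)$.

For $f=h$, both factors are at most $K$ in absolute value, so $|\xi_h|\le K^2$ and $E\xi_h^2\le K^2\Delta(h)$. Lemma 2 with $\lambda=3/(4K^2)$ and $t=\varepsilon/4$ gives

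$$
\Delta_D(h)\le\tfrac32\Delta(h)+\tfrac14\varepsilon,\tag{8}
$$

except with probability at most $\exp\{-3m\varepsilon/(16K^2)\}$.

Next let $\|g\|_\infty\le M$, so that $|\xi_g|\le4M^2$. With $r=|f_\rho(\mathbf x)|$,

$$
\begin{aligned}
E\big[(g+f_\rho-2y)^2\mid\mathbf x\big]&=(g-f_\rho)^2+4\operatorname{Var}(y\mid\mathbf x)\\
&\le(M+r)^2+4(M^2-r^2)=\tfrac{16}3M^2-3\big(r-\tfrac M3\big)^2 .
\end{aligned}
$$

Hence $E\xi_g^2\le\frac{16}3M^2\Delta(g)$. Lemma 2 for $-\xi_g$, with $\lambda=3/(64M^2)$ and $t=\varepsilon/8$, gives

$$
\tfrac56\Delta(g)\le\Delta_D(g)+\tfrac18\varepsilon,\tag{9}
$$

except with probability at most $\exp\{-3m\varepsilon/(512M^2)\}$.

We may assume that the covering number in (5) is finite. Take a smallest $\varepsilon/(16M)$-net of $\mathcal H$, and truncate its members by $\pi_M$ to get a set $\mathcal G$. Outside an event whose probability is at most the right side of (5), we have (8), and we have (9) for all $g\in\mathcal G$.

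Fix such a sample and let $f=\pi_Mf_{D,\mathcal H}$. Truncation does not increase the empirical risk, so $\Delta_D(f)\le\Delta_D(h)$. Nor does it increase distances, so some $g\in\mathcal G$ satisfies $|\xi_f-\xi_g|\le4M\|f-g\|_\infty\le\varepsilon/4$ everywhere. Therefore

$$
\tfrac56\Delta(g)\le\Delta_D(g)+\tfrac18\varepsilon\le\Delta_D(h)+\tfrac38\varepsilon\le\tfrac32\Delta(h)+\tfrac58\varepsilon .
$$

It follows that $\Delta(f)\le\Delta(g)+\frac14\varepsilon\le\frac95\Delta(h)+\varepsilon\le2\Delta(h)+\varepsilon$. ∎

The learning rate now follows by choosing $\varepsilon$.

**Proof of Theorem 3.** Let $h$ attain the minimum in (6), and set

$$
K_*=4M+\tilde c,\qquad N_*=\mathcal N(M/m,\mathcal H^{tree}),\qquad \varepsilon=\frac{11K_*^2}m\log\frac{N_*+1}\delta .
$$

Then $K_*\ge\max\{K,4M\}$, so both exponentials in (5) are at most $\exp\{-m\varepsilon/(11K_*^2)\}=\delta/(N_*+1)$. Also $\varepsilon/(16M)\ge M/m$, so the covering number in (5) is at most $N_*$. Thus, with probability at least $1-\delta$, the left side of (7) is at most $2\tilde c^2n^{-2\beta}+\varepsilon$.

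Since $m\ge2$ and $n\le C''m$, the four numbers $n$, $B$, $\max\{1,c_1B\}$ and $m/M$ are at most $m^s$ for some $s>0$ depending only on $\alpha,\mathcal R,C'',c_1,M$. By (3),

$$
N_*+1\le2\big(1+m^{s(L+4)}\big)^n\le m^{(5s+2)Ln}.
$$

The left side of (7) is therefore at most

$$
2\tilde c^2n^{-2\beta}+11K_*^2\Big[(5s+2)\frac{Ln}m\log m+\frac{\log(1/\delta)}m\Big].
$$

By (6), $n^{-2\beta}\le(L/C')^{2\beta}m^{-2\beta/(2\beta+1)}$ and $Ln/m\le C''m^{-2\beta/(2\beta+1)}$. This proves the first line of (7). The second follows from $L\ge1$, $\log m\ge\log2$, $\log(3/\delta)\ge1$ and $1+2/\log2<4$. ∎

**Remark (unbounded activations).** *If $\alpha,\mathcal R,c_1\ge1$ and $0<\varepsilon\le1$, then (4) remains true when the condition $|\phi_k|\le1$ in (2) is weakened to $|\phi_k(0)|\le1$. In particular, it holds for ReLU.*

To see this, put $\kappa=c_1B\ge1$, and let $p_v$ count the parameters of $v$ and its descendants. At a node $v$ of layer $k$, the factor $\phi_k(\cdot)$ in (1) is at most $p_v\kappa^{k+1}$ in absolute value. Indeed, in layer $0$ it is at most $1+2\kappa\le3\kappa$. In layer $k\ge1$ it is, inductively, at most

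$$
1+\kappa+\kappa^{k+1}\sum_{u\text{ child of }v}p_u\le p_v\kappa^{k+1}.
$$

The proof of Lemma 1 now gives the constant $p_v\Lambda$ for the coordinate $a_v$, and $\Lambda$ for $b_v$ and $w_v$. Subtrees rooted in the same layer are disjoint, so these constants sum to at most $(L+2)n\Lambda$. Rounding as before yields

$$
\mathcal N(\varepsilon,\mathcal H^{tree})\le\Big(1+\frac{(L+2)nB\Lambda}{\varepsilon}\Big)^n .
$$

Since $nB\le\Lambda$ and $2(L+2)\le2^{2L+5}c_1$, the base is at most $2^{2L+5}c_1\Lambda^2/\varepsilon^2$, and (4) follows. ∎

## 6. CONCLUSION

The capacity estimate of Chui et al. follows from the uniqueness of the path between a parameter and the output. Rounding one parameter at a time turns this fact into an explicit net, smaller than the one their bound allows, and the argument extends to ReLU. Their oracle inequality and learning rate then follow from Markov's inequality and a union bound.
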